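\documentclass[letterpaper,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemm}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theo}{Theorem}
\newcommand{\ba}{\bar\alpha}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\inv}{\operatorname{inv}}

\title{The asymptotic tradeoff of a two-rack storage system whose failures ignore the racks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the nodes of a distributed storage system sit in two racks, and a newcomer downloads more from each helper in its own rack than from each helper in the other one, the size of the file that can be maintained depends on the order in which the nodes fail. The known tradeoffs between storage and repair bandwidth for this model are meant to withstand the worst order.

In this paper, the tradeoff is determined for failure processes which ignore the racks, in the sense that their law is invariant under permutations of the nodes. We assume that repair is functional, that all surviving nodes help, and that the rack sizes, the number $k$ of nodes read by a user and the storage per node grow linearly with the number $n$ of nodes. An explicit function gives, to first order, the largest file that every such process leaves recoverable from any $k$ nodes during exponentially many failures, with high probability. For independent uniform failures and $k/n\le\sqrt2-1/2\approx0.914$, this function is sharp: a larger file becomes unrecoverable from some $k$ nodes within $O(n)$ failures. For racks of sizes $n_1\le n_2$, the new curve differs from the worst-case curve exactly when, in the limit, $n_1<k<n_2$ or $k>n_2+n_1^2/n_2$.
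\end{abstract}

\section{Introduction}

A distributed storage system keeps a file alive by replacing each failed node with a newcomer, which downloads data from the survivors. In \cite{Di}, the tradeoff between the data stored per node and the data downloaded per repair was obtained from the mincut of an information flow graph. All links are alike in that model, so any $k$ consecutive failures of distinct nodes produce the minimum mincut.

In \cite{Ak}, the helper nodes were divided into cheap and expensive ones. In \cite{Ga,Ga2}, the rack model was introduced, where a helper is cheap when it shares a rack with the newcomer. The main difficulty found there is that the mincut depends on which nodes are replaced and in what order. Later work allowed different storage in each rack \cite{Pe}, expressed the capacity of a heterogeneous system as a minimum over orders \cite{Er}, and found the worst order for any number of equal racks \cite{So}. All these papers study the worst case.

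However, a prescribed pattern of racks may take exponentially many failures to appear. We therefore ask what the tradeoff becomes when the failures are not coordinated with the racks. The closest earlier work is \cite{EB}, where the model of \cite{Ak} was studied under random failures. It was shown there that the time-average capacity can exceed the worst-case one at the same average bandwidth, and the increase was estimated. Random failures without racks were studied in \cite{Lu}. Here, the downloads are fixed, the file must be recoverable from any $k$ nodes after every repair, and we obtain matching upper and lower bounds. The results hold for two large racks, under functional repair with all survivors helping.

The rest of the paper has four sections. Section \ref{sec:prev} recalls the information flow graph and the worst-case mincut. Section \ref{sec:blind} introduces blind failures and determines their tradeoff (Theorem \ref{th:main}). Section \ref{sec:an} finds the parameters for which it improves on the worst case (Theorem \ref{th:gap}) and measures the gain in two examples. Section \ref{sec:con} concludes.

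\section{Previous models}\label{sec:prev}

\subsection{Information flow graph}

The system has $n$ \emph{slots}, each holding an \emph{initial node} at time $0$. At time $t=1,2,\ldots$, the node in a slot $\omega_t$ fails and a newcomer is born in that slot. Its helpers are the other $n-1$ alive nodes. Each node stores at most $\alpha$ data units, and a data collector connects to any $k\le n-1$ alive nodes.

In the graph of \textit{Dimakis et al.} \cite{Di}, each node $u$ is an arc $(u_{in},u_{out})$ of weight $\alpha$. Each download is an arc from the outer vertex of the helper to the inner vertex of the newcomer, weighted by its size. Arcs of infinite weight join the source to the initial nodes, and the $k$ chosen nodes to the data collector. Let $\mu_t$ be the smallest mincut of a data collector at time $t$.

If $\mu_t<M$, then no code lets every data collector recover a file of size $M$ at time $t$. If $\mu_t\ge M$ for all $t\le T$, then, for integer parameters, random linear coding over a large field serves all of them up to time $T$ with probability arbitrarily close to one \cite{Di,Ho}. This code needs no knowledge of future failures. Hence it is enough to study $\mu_t$.

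Let $X$ be the set of nodes whose outer vertices lie on the collector's side of a cut. The \emph{income} $I_X(u)$ of a newcomer $u$ is its total download from helpers outside $X$, and the income of an initial node is infinite. Placing the inner vertices optimally gives a cut of weight
\[
\cost(X)=\sum_{u\in X}\min\{\alpha,I_X(u)\}.
\]
Thus $\mu_t$ is the least cost of a set of nodes born by time $t$, at least $k$ of which are alive at time $t$.

We call $X$ \emph{reduced at time $t$} if its members are born by time $t$, exactly $k$ of them are alive at time $t$, and every newcomer in $X$ has at least $n-k$ helpers outside $X$. The value $\min_{t\le T}\mu_t$ is the cost of a set reduced at some time $t\le T$. Indeed, take an optimal set and the first time at which at least $k$ of its members are alive. Discard the members born later, and also the surplus initial nodes if this time is $0$. The incomes of the remaining members do not change.

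\subsection{Rack model}\label{sec:rack}

In the model of \textit{Gast\'on et al.} \cite{Ga}, the slots form two racks $V_1$ and $V_2$ of sizes $n_1\le n_2$. A newcomer downloads $\beta_c=\tau\beta_e$ from each helper in its own rack and $\beta_e$ from each helper in the other one. We fix $\tau>1$, take $\beta_e=1$ as the unit, and let $n\to\infty$ with
\[
n_i/n\to\rho_i>0,\qquad k/n\to\kappa\in(0,1],\qquad \alpha/n\to\ba>0 .
\]
These assumptions hold throughout the paper. Write $s=1-\kappa$. The repair bandwidths in the two racks, divided by $n$, tend to $\gamma_1=\tau\rho_1+\rho_2$ and $\gamma_2=\rho_1+\tau\rho_2$. We do not require $\ba\le\gamma_1$, since a node may leave part of its storage unused.

A \emph{profile} is a pair $(y,r)$ of vectors in $\mathbb R^2$ with $0\le r_i\le y_i\le\rho_i$ and $r_1+r_2=s$. Define
\[
q(y)=\frac\tau2(y_1^2+y_2^2)+y_1y_2,\qquad
c(y,r)=\ba(1-y_1-y_2)+q(y)-q(r),
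\]
and let $W$ be the minimum of $c$ over all profiles.

To see the meaning of $c$, let $E$ be an ordered set of $k$ slots and let $R$ be its complement. For $v\in E$, let $J(v)$ be the download of a newcomer in slot $v$ from the slots other than $v$ and its predecessors in $E$. Given a partition $E=A\cup B$, set $y_i=|(A\cup R)\cap V_i|/n$ and $r_i=|R\cap V_i|/n$. Give a pair of slots weight $\tau$ if they share a rack and $1$ otherwise. The sum of $J$ over $A$ counts once each pair inside $A$, each pair in $A\times R$, and each pair $(v,w)\in A\times B$ with $v$ before $w$. If $\inv$ denotes the total weight of the pairs of the last kind, then
\begin{equation}\label{eq:simple}
\alpha|B|+\sum_{v\in A}J(v)=n^2c(y,r)+\inv+o(n^2).
\end{equation}
The pair $(y,r)$ is within $o(1)$ of a profile, and every profile is approximated in this way. We absorb such rounding in the error terms.

For a reduced set $X$, take the first member of $X$ in each slot that has one, and keep the $k$ earliest of these nodes, with the initial nodes in any fixed order. Call them the \emph{leaders} of $X$, and let $E$ be their slots in order of birth. The leader in slot $v$ has income at least $J(v)$, so (\ref{eq:simple}) gives $\cost(X)\ge(W-o(1))n^2$. Conversely, failing the slots of $B$ and then those of $A$ gives $\inv=0$. Therefore, the worst-case mincut is $(W+o(1))n^2$. This argument is that of \cite{Di,Er}.

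Note that $W$ is a minimum over all orders. The list of incomes in \cite{Ga} comes from a single order, chosen by the sum of the incomes. Once the incomes are truncated at $\alpha$, interleaving the racks can give a smaller cut, as in \cite{So}.

\section{Blind failure model}\label{sec:blind}

A random sequence $\omega=(\omega_1,\omega_2,\ldots)$ is \emph{blind} if its law does not change when the slots are permuted. Two examples will be used.
\begin{itemize}
\item \emph{Independent failures}: the $\omega_t$ are independent and uniform.
\item \emph{Cyclic failures}: a uniformly random ordering of the slots is repeated forever. This happens when all devices have the same service life and independent uniform initial ages.
\end{itemize}
Independent lifetimes with any common continuous distribution also give a blind process. So does an arbitrary sequence chosen before the slots are assigned to the racks at random.

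Let $\sigma=s/\rho_1$, and define the \emph{overlap} of a profile as
\[
z(y,r)=\frac{y_1-r_1}{\rho_1}-\frac{y_2}{\rho_2}.
\]
When the overlap is positive, $B$ cannot precede $A$ in an order where the racks are evenly mixed. A cut must then pay for the pairs counted by $\inv$, or use some slots more than once. We will show that the resulting value is
\begin{equation}\label{eq:C}
C=\min_{(y,r)}\big\{c(y,r)+\rho_1\rho_2\,h(z(y,r))\big\},
\end{equation}
where the minimum is over all profiles and
\[
h(z)=\begin{cases}0,& z\le0,\\ z^2/2,&0\le z\le\sigma,\\ (z+\sigma)^2/4-\sigma^2/2,& z\ge\sigma.\end{cases}
\]
The function $h$ is convex and continuously differentiable, and it is strictly increasing for $z\ge0$.

The last branch of $h$ has a more convenient form. Let $\beta_{11}=\beta_{22}=\tau$ and $\beta_{12}=\beta_{21}=1$. For $x\in[0,1]^2$, set $p_{ij}=(x_i+x_j)/2$ and
\[
\Psi(x)=\ba\sum_i\rho_i(1-x_i)+\frac12\sum_{i,j}\beta_{ij}\rho_i\rho_j\,p_{ij}^2 .
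\]
If $r=(s,0)$ and $x_i=y_i/\rho_i$, then $z+\sigma=x_1-x_2$. If moreover $z\ge\sigma$, expanding gives
\begin{equation}\label{eq:psi}
c(y,r)+\rho_1\rho_2h(z)=\Psi(x)-\frac{\gamma_1s^2}{2\rho_1}.
\end{equation}

\subsection{Worst profiles and regular sequences}

\begin{lemm}\label{le:min}
The minimizers of $c$ have the following properties.
\begin{enumerate}
\item If $s\ge\rho_2$, some minimizer has $y_2=r_2=\rho_2$.
\item If $s<\rho_2$, every minimizer has $y=r$, $r=(s,0)$ or $r=(0,s)$.
\item If $s<\rho_2$ and $s\le\rho_1$, every minimizer can be replaced by one with $r=(s,0)$ without increasing $\max\{z,0\}$.
\end{enumerate}
\end{lemm}

\begin{proof}
Let $a_i=y_i-r_i$ and $a=a_1+a_2\le\kappa$. Then
\[
c=\ba(\kappa-a)+\frac{a^2}{2}+as+(\tau-1)G,\qquad
G=\sum_i\frac{y_i^2-r_i^2}{2}=\sum_i\Big(\frac{a_i^2}{2}+a_ir_i\Big).
\]
So a minimizer of $c$ minimizes $G$ among the profiles with the same $a$.

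1) We have $r_1\ge s-\rho_2+a_2$ and $r_2\ge s-\rho_2+a_1$. Hence $G\ge a^2/2+a(s-\rho_2)$, which is the value at $r_2=\rho_2$, $a_2=0$.

2) Suppose that $a>0$ and $0<r_i\le r_j$, where $\{i,j\}=\{1,2\}$. If $a_j>0$, moving a small amount from $r_i$ to $r_j$ with $y$ fixed lowers $G$. Thus $a_j=0$. If $r_j<\rho_j$, the same move with $a_1,a_2$ fixed lowers $G$. Thus $\rho_j=r_j<s<\rho_2$, so $j=1$ and $G=a^2/2+a(s-\rho_1)$. The profile with $r=(0,s)$, $a_1=\min\{a,\rho_1\}$ and $a_2=a-a_1$ lowers $G$ by $a_1(s-\rho_1)>0$, a contradiction.

3) If $y=r$, take $y=r=(s,0)$, which has the same value $\ba\kappa$. Now let $r=(0,s)$. If $y_1\ge s$, change $r$ to $(s,0)$, which keeps $c$ and does not increase $z$. If $y_1<s$, then $y_2=s$, since otherwise we could move a small amount from $y_2$ to $y_1$. The profile $((s,y_1),(s,0))$ then has the same value and $z\le0$.
\end{proof}

Fix a small $\eta>0$. From now on, $n$ is large in terms of $\eta$, and the constants in $O(\cdot)$ depend only on $\tau,\rho_1,\kappa,\ba$. A list of distinct slots is \emph{$\eta$-balanced} if each interval $F$ of the list satisfies
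\[
\big||F\cap V_i|-\rho_i|F|\big|\le\eta n,\qquad i=1,2.
\]
We use the same term for a list of nodes in distinct slots. Give the initial nodes a uniformly random order of birth, independent of $\omega$. The sequence is \emph{$\eta$-regular up to $T$} if, at every time $t\le T$, two lists are $\eta$-balanced: the alive nodes in order of birth, and the alive nodes that fail by time $T$, in order of failure.

\begin{lemm}\label{le:reg}
A blind sequence is $\eta$-regular up to $T$ with probability at least $1-4(T+1)n^2e^{-\eta^2n/2}$.
\end{lemm}

\begin{proof}
Given the length of one of these lists, the slots in any prescribed interval form a uniformly random set $F$ of that size. By Hoeffding's inequality for sampling without replacement \cite{Hf}, $|F\cap V_1|$ differs from $|F|n_1/n$ by more than $\eta n/2$ with probability at most $2e^{-\eta^2n/2}$. Also, $|n_1/n-\rho_1|\le\eta/2$, and the conditions for $i=1$ and $i=2$ are equivalent. There are $2(T+1)$ lists, each with at most $n^2$ intervals.
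\end{proof}

\begin{lemm}\label{le:cross}
Consider an $\eta$-balanced list of all the slots. Let $A'$ be a fraction $\xi$ of one rack and $B'$ a fraction $\xi'$ of the other. The number of pairs $(v,w)\in A'\times B'$ with $v$ before $w$ is smallest when $A'$ is last and $B'$ is first within their racks, and it then equals
\[
n^2\Big(\frac{\rho_1\rho_2}{2}\max\{\xi+\xi'-1,0\}^2+O(\eta)\Big).
\]
\end{lemm}

\begin{proof}
Replacing an element of $A'$ by a later one, or an element of $B'$ by an earlier one, creates no new pair. The $j$-th slot of rack $i$ is at place $j/\rho_i+O(\eta n)$ in the list. Hence, up to $O(\eta n^2)$, the extreme count is $\rho_1\rho_2n^2$ times the area of $\{(a,b):1-\xi\le a<b\le\xi'\}$.
\end{proof}

\subsection{Upper bounds on the mincut}

\begin{prop}\label{pr:up}
Let $(y,r)$ attain the minimum in (\ref{eq:C}), let $z$ be its overlap, and let the sequence be $\eta$-regular up to $T$.
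\begin{enumerate}
\item If $z\le\sigma$ and at most $\eta n$ initial nodes are alive at a time $t\le T$, then $\mu_t\le n^2(C+O(\eta))$.
\item If $z>\sigma$, then $2\sigma<1-\rho_1/\rho_2$. If moreover the sequence is cyclic and $T\ge2n$, then $\mu_{2n}\le n^2(C+O(\eta))$.
\end{enumerate}
\end{prop}

\begin{proof}
1) We first claim that
\begin{equation}\label{eq:other}
(y_2-r_2)/\rho_2\le y_1/\rho_1 .
\end{equation}
Otherwise $z<0$, $y_2>r_2$, $y_1<\rho_1$ and $y_1<y_2$. Moving a small amount from $y_2$ to $y_1$ would lower $c$ and keep $z<0$, contradicting minimality.

Among the nodes of rack $i$ alive at time $t$, put the $(\rho_i-y_i)n$ oldest in $B$ and the $(y_i-r_i)n$ youngest in $A$. Let $X=A\cup B$, ordered by birth. The income of each newcomer in $X$ is given by $J$, and the initial nodes cost at most $\eta n\alpha$ in total. Pairs inside a rack do not contribute to $\inv$. By Lemma \ref{le:cross} and (\ref{eq:other}), the other pairs contribute $n^2(\rho_1\rho_2h(z)+O(\eta))$. Now apply (\ref{eq:simple}).

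2) Here $y_1\ge\rho_1z>s$, so $(y,(s,0))$ is a profile. Changing $r$ to $(s,0)$ does not increase $c$, and it lowers $h(z)$ unless $r=(s,0)$ already. Thus $r=(s,0)$. Also $y_1\le y_2$, since otherwise moving a small amount from $y_1$ to $y_2$ lowers both $c$ and $h(z)$. With $x_i=y_i/\rho_i$, we get $2\sigma<z+\sigma=x_1-x_2\le1-\rho_1/\rho_2$.

Let $\delta=(z-\sigma)/2\le1/2$, so that $x_1-\sigma-\delta=x_2+\sigma+\delta=p_{12}$. Say that the node born at time $t$ has age $2-t/n$. Let $X$ contain the nodes of rack 2 of age less than $1+\delta$. Let it also contain the nodes of rack 1 of age less than $1$, except for $n-k$ consecutive ones whose ages, up to $O(\eta)$, fill the interval $[x_1-\sigma,x_1]$. Then $k$ members of $X$ are alive at time $2n$.

Charge their income to the members of rack 1 of age less than $x_1-\sigma$, and to the members of rack 2 of age less than $x_2+\delta$. Charge $\alpha$ to the other members, which number $n(\sum_i\rho_i(1-x_i)+O(\eta))$. The helpers of a node of age $\xi$ have ages between $\xi$ and $\xi+1$. Up to $O(\eta n)$, at most $\rho_1(\sigma+\xi)n$ of those in rack 1, and $\rho_2(\xi-\delta)^+n$ of those in rack 2, lie outside $X$. Up to $O(\eta n^2)$, the charged incomes are therefore at most $n^2$ times
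\begin{multline*}
\rho_1\int_0^{x_1-\sigma}\!\big(\tau\rho_1(\sigma+\xi)+\rho_2(\xi-\delta)^+\big)\,d\xi
+\rho_2\int_0^{x_2+\delta}\!\big(\rho_1(\sigma+\xi)+\tau\rho_2(\xi-\delta)^+\big)\,d\xi\\
=\frac\tau2(y_1^2+y_2^2-s^2)+\rho_1\rho_2\Big(p_{12}^2-\frac{\sigma^2}{2}\Big).
\end{multline*}
Adding $\ba\sum_i\rho_i(1-x_i)$ gives $\Psi(x)-\gamma_1s^2/(2\rho_1)$, which is $C$ by (\ref{eq:psi}).
\end{proof}

\subsection{Lower bounds on the mincut}

The second cut above contains nodes that have already failed. A lower bound must therefore cover sets $X$ that reach arbitrarily far into the past. Our first bound weighs the cost of each failed member against the pairs it can remove from $\inv$.

\begin{prop}\label{pr:count}
Let the sequence be $\eta$-regular up to $T$, and let $X$ be reduced at a time $t\le T$. There is a profile $(y,r)$ such that, for every $\zeta\in[0,\sigma]$,
\[
\cost(X)\ge n^2\Big(c(y,r)+\rho_1\rho_2\big(\zeta z(y,r)-\zeta^2/2\big)-O(\eta)\Big).
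\]
\end{prop}

\begin{proof}
Let $E$ be the slots of the leaders of $X$, let $A=\{v\in E:J(v)<\alpha\}$ and $B=E\setminus A$, and let $(y,r)$ be the corresponding profile. The leaders cost at least the quantity in (\ref{eq:simple}). If $A$ is empty, then $z\le0$ and we are done. Otherwise $\alpha>n-k$, because $J\ge n-k$. Hence each of the other $|X|-k$ members costs at least $n-k$.

Let $B'$ be the set of slots of $B\cap V_2$ whose leader is alive at time $t$, and write $|B\cap V_2|-|B'|=\nu n$. Exactly $|X|-k$ members of $X$ have failed by time $t$, so $|X|-k\ge\nu n$.

Take $v\in A\cap V_1$ and $w\in B'$, and suppose that at time $t$ the node in $v$ is older than the node in $w$. The leader in $v$ is the current node of $v$ or an earlier one, while the leader in $w$ is the current node of $w$. So $v$ precedes $w$ in $E$, and the pair is counted by $\inv$. Applying Lemma \ref{le:cross} to the order of birth at time $t$ gives
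\[
\frac{\cost(X)}{n^2}\ge c(y,r)+s\nu+\frac{\rho_1\rho_2}{2}\max\{z-\nu/\rho_2,0\}^2-O(\eta).
\]
Finally, use $\max\{b,0\}^2/2\ge\zeta b-\zeta^2/2$ and $s\nu-\rho_1\zeta\nu\ge0$.
\end{proof}

This bound reproduces $h(z)$ only for $z\le\sigma$. For larger overlaps, we construct an approximate flow for an arbitrary regular sequence. The nodes that are next to fail pass their load to the newcomers that will outlive them.

\begin{prop}\label{pr:flow}
Let $\kappa<1$, and let the sequence be $\eta$-regular up to $T$. Then
\[
\min_{t\le T}\mu_t\ge n^2\Big(\min_{[0,1]^2}\Psi-\frac{\gamma_1s^2}{2\rho_1}-O(\sqrt\eta)\Big).
\]
\end{prop}

\begin{proof}
\emph{Step 1: the loads.} Let $x$ minimize $\Psi$, and set $\ell_i=\sum_j\beta_{ij}\rho_jp_{ij}$. Then $\partial\Psi/\partial x_i=\rho_i(\ell_i-\ba)$. Suppose that $x_i=0$, and let $j$ be the other index. Then $\ba\le\ell_i=\rho_jx_j/2$, so $x_j>0$. This implies $\ba\ge\ell_j\ge\tau\rho_jx_j$, a contradiction. Hence $x_1,x_2>0$. It follows that $\ell_i\le\ba$, with equality unless $x_i=1$. Substituting $\ba(1-x_i)=\ell_i(1-x_i)$ in $\Psi$ and using the symmetry in $i,j$,
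\begin{equation}\label{eq:dual}
\min\Psi=\sum_{i,j}\beta_{ij}\rho_i\rho_j\,(p_{ij}-p_{ij}^2/2).
\end{equation}
Define
\[
L_i(m)=\sum_j\beta_{ij}\rho_j\min\{m,p_{ij}n\}.
\]
Then $L_i(m)\le\ba n$ and $L_i(m)\le\gamma_im$.

\emph{Step 2: ordering the nodes.} Let $X$ be an optimal set, reduced at a time $t\le T$. Its cost is at most $\mu_0=k\alpha$, and each member costs at least $\min\{\alpha,n-k\}$. Hence $|X|=O(n)$. Ignore the nodes born after time $t$, and call a node \emph{final} if it is alive at time $t$. Let $R_i$ be the set of final nodes of rack $i$ outside $X$, and write $|R_i|=r_in$.

We split the final nodes into classes $F_1,F_2,F_3$. Cut their list in order of birth into $O(1/\sqrt\eta)$ blocks of at most $\sqrt\eta\,n$ nodes. In each block, put in $F_1$ the nodes of $R_2$, together with $\rho_1/\rho_2$ times as many nodes of rack 1. Then put in $F_2$ the remaining nodes of $R_1$, together with $\rho_2/\rho_1$ times as many remaining nodes of rack 2. Put the rest in $F_3$. Numbers are rounded down, and if too few nodes are available we take all of them. By regularity, any shortfall is $O(\eta n)$.

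Thus each class has the proportions $\rho_1:\rho_2$ in each block, up to $O(\eta n)$ nodes. An interval meets at most two blocks partially, so each class, listed in order of birth, is $O(\sqrt\eta)$-balanced. In particular,
\[
|F_1|=n\big(r_2/\rho_2+O(\sqrt\eta)\big),\qquad |F_2|\le n\big(r_1/\rho_1+O(\sqrt\eta)\big).
\]

Now order all the nodes. First come those that are not final, in order of failure. Then come $F_1$, $F_2$ and $F_3$, each in order of birth. At any time, the \emph{rank} of an alive node is the number of alive nodes before it in this order. A newcomer \emph{overtakes} those of its helpers that come before it. The node that fails always has rank $0$. A newcomer born with rank $m$ overtakes the nodes that had ranks $1,\ldots,m$. Each of these ranks drops by one, and the other ranks do not change.

Two kinds of lists are $O(\sqrt\eta)$-balanced.
\begin{itemize}
\item The nodes alive at a given time, by rank. This list is an initial part of the list in order of failure, followed by initial parts of $F_1$, $F_2$ and $F_3$.
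\item The newcomers that overtake a given node $u$, in order of birth. If $u$ is not final, they form a terminal part of the list in order of birth just before $u$ fails. If $u\in F_a$, they are the newcomers born after $u$ in the classes $F_b$ with $b\ge a$. An interval of them is then a union of at most three intervals of classes.
\end{itemize}

\emph{Step 3: the flow.} Let $u$ be in rack $i$ and $v$ in rack $j$. Set $f(u,v)=\beta_{ij}$ if $v$ overtakes $u$ and the rank of $u$ just before is at most $p_{ij}n$. Set $f(u,v)=0$ otherwise. So $f(u,v)$ is at most the download of $v$ from $u$.

Let $m$ be the rank of $u$ at birth. Let $m'$ be its rank at time $t$ if it is final, and $m'=0$ otherwise. Write $\Lambda(u)=L_i(m')$. Each overtaking lowers the rank of $u$ by one, so the balance of the second kind of list gives
\begin{equation}\label{eq:out}
\sum_vf(u,v)+\Lambda(u)=L_i(m)+O(\sqrt\eta\,n).
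\end{equation}
If $u$ is a newcomer, the balance of the first kind of list, together with $\beta_{ij}=\beta_{ji}$ and $p_{ij}=p_{ji}$, gives
\begin{equation}\label{eq:in}
\sum_wf(w,u)=L_i(m)+O(\sqrt\eta\,n).
\end{equation}
Consequently, for every $u\in X$,
\[
\min\{\alpha,I_X(u)\}\ge\Lambda(u)+\sum_vf(u,v)-\sum_{w\in X}f(w,u)-O(\sqrt\eta\,n).
\]
For the term $\alpha$, this follows from (\ref{eq:out}) and $L_i(m)\le\ba n$. For a finite income, it follows from (\ref{eq:out}), (\ref{eq:in}) and $I_X(u)\ge\sum_{w\notin X}f(w,u)$. When we sum over $u\in X$, every subtracted value of $f$ is also added. Since $|X|=O(n)$,
\begin{equation}\label{eq:load}
\cost(X)\ge\sum_{u\text{ final}}\Lambda(u)-\sum_{u\in R_1\cup R_2}\Lambda(u)-O(\sqrt\eta\,n^2).
\end{equation}

\emph{Step 4: the two sums.} All estimates in this step hold up to $O(\sqrt\eta\,n^2)$. Since the final nodes are balanced by rank, the first sum in (\ref{eq:load}) is
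\[
n^2\sum_{i,j}\beta_{ij}\rho_i\rho_j\int_0^1\min\{\xi,p_{ij}\}\,d\xi,
\]
which equals $n^2\min\Psi$ by (\ref{eq:dual}). The set $R_2$ is the part of $F_1$ in rack 2, so its ranks add up to $\rho_2|F_1|^2/2$. The set $R_1$ lies in $F_1\cup F_2$, so its ranks add up to at most $|R_1||F_1|+\rho_1|F_2|^2/2$. Using $L_i(m)\le\gamma_im$, the second sum is at most $n^2$ times
\[
\frac{\gamma_2r_2^2}{2\rho_2}+\frac{\gamma_1r_1r_2}{\rho_2}+\frac{\gamma_1r_1^2}{2\rho_1}\le\frac{\gamma_1(r_1+r_2)^2}{2\rho_1},
\]
because $\rho_1\le\rho_2$ and $\gamma_2/\rho_2\le\gamma_1/\rho_1$. As $r_1+r_2\to s$, the result follows.
\end{proof}

\subsection{The tradeoff}

\begin{theo}\label{th:main}
Consider the two-rack model with $n-1$ helpers and the scaling of Subsection \ref{sec:rack}. Let $C$ be given by (\ref{eq:C}), and let $\varepsilon>0$.
\begin{enumerate}
\item There is $\lambda>0$ such that, for all large $n$ and every blind process, with probability at least $1-e^{-\lambda n}$,
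\[
\mu_t\ge(C-\varepsilon)n^2\quad\text{for all }t\le e^{\lambda n}.
\]
\item For cyclic failures, $\mu_{2n}\le(C+\varepsilon)n^2$ with probability tending to one. Hence $C$ is the largest constant for which 1) holds.
\item Suppose that some minimizer in (\ref{eq:C}) has $z\le\sigma$. Then there is an integer $D$ such that, for independent failures, $\mu_{Dn}\le(C+\varepsilon)n^2$ with probability tending to one. The hypothesis holds if $C=W$. It also holds if $s\ge\rho_1(\rho_2-\rho_1)/(2\rho_2)$, and in particular if $\kappa\le\sqrt2-1/2$.
\end{enumerate}
\end{theo}

\begin{proof}
1) By Lemma \ref{le:reg}, with $\lambda=\eta^2/5$, it is enough to prove the bound for $\eta$-regular sequences when $\eta$ is small.

If $s\ge\rho_1$, every profile has $z\le1\le\sigma$. Proposition \ref{pr:count} with $\zeta=\max\{z,0\}$ then gives $\cost(X)\ge n^2(C-O(\eta))$ for every reduced set $X$.

Now let $s<\rho_1$ and $r^*=(s,0)$. Let $y^*$ minimize the convex function
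\[
\Phi(y)=c(y,r^*)+\rho_1\rho_2h(z(y,r^*))
\]
on $[s,\rho_1]\times[0,\rho_2]$, and let $z^*=z(y^*,r^*)$. Then $\Phi(y^*)\ge C$. Note that $z^*>0$ implies $y_1^*>s$, so in that case the constraint $y_1\ge s$ is inactive. There are three cases.

If $z^*\le0$, then $h(z^*)=h'(z^*)=0$, so $y^*$ also minimizes the convex function $c(\cdot,r^*)$ on this rectangle. By Lemma \ref{le:min}, $\Phi(y^*)=W$, and the worst-case bound suffices.

If $0<z^*\le\sigma$, apply Proposition \ref{pr:count} with $\zeta=z^*$. Every profile satisfies $q(r)\le q(r^*)$ and $z(y,r)\ge z(y,r^*)$. So, up to $O(\eta)$, the value $\cost(X)/n^2$ is at least the minimum over $[0,\rho_1]\times[0,\rho_2]$ of
\[
c(y,r^*)+\rho_1\rho_2\big(z^*z(y,r^*)-(z^*)^2/2\big).
\]
This convex function has the same value and gradient as $\Phi$ at $y^*$. Hence its minimum is $\Phi(y^*)$.

If $z^*>\sigma$, then (\ref{eq:psi}) holds near $y^*$. So the point $x_i=y_i^*/\rho_i$ is a local, hence global, minimizer of the convex function $\Psi$ on $[0,1]^2$. Thus $\Phi(y^*)=\min\Psi-\gamma_1s^2/(2\rho_1)$, and Proposition \ref{pr:flow} gives the bound when $\kappa<1$. When $\kappa=1$, apply it with $\kappa$ slightly below $1$, since lowering $k$ cannot increase $\mu_t$.

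2) This follows from Lemma \ref{le:reg} and the two parts of Proposition \ref{pr:up}.

3) Take $D$ with $2e^{-D}\le\eta$. By Chebyshev's inequality, at most $\eta n$ initial nodes are alive at time $Dn$, with probability tending to one. Apply Lemma \ref{le:reg} and the first part of Proposition \ref{pr:up}.

If $C=W$, a minimizer in (\ref{eq:C}) has $h(z)=0$, so $z\le0$. By the second part of Proposition \ref{pr:up}, a minimizer with $z>\sigma$ requires $s<\rho_1(\rho_2-\rho_1)/(2\rho_2)$. This last quantity equals $(3-2\rho_2-1/\rho_2)/2$, which is at most $3/2-\sqrt2$.
\end{proof}

The function $C$ is concave and nondecreasing in $\ba$. Its inverse, which gives the least storage per node for a given file size, is the threshold function of the blind model.

\section{Analysis}\label{sec:an}

In this section, we compare $C$ with the worst-case value $W$. Clearly $C\ge W$. The set of values of $\kappa$ for which the two curves differ is not an interval.

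\begin{theo}\label{th:gap}
Under the assumptions of Subsection \ref{sec:rack}, $C>W$ if and only if one of the following holds:
\begin{align}
&\rho_1<\kappa<\rho_2 &&\text{and}&& \frac{s\gamma_1}{\rho_2}<\ba<\gamma_2,\label{eq:g1}\\
&\kappa>\rho_2+\frac{\rho_1^2}{\rho_2} &&\text{and}&& \frac{(\tau+1)s\rho_2}{\rho_2-\rho_1}<\ba<\gamma_2-\tau\rho_2\sigma.\label{eq:g2}
\end{align}
In particular, $C=W$ for racks of equal size.
\end{theo}

\begin{proof}
We have $C=W$ if and only if some minimizer of $c$ has $z\le0$. If $\kappa\le\rho_1$, the first part of Lemma \ref{le:min} provides one. So assume that $\kappa>\rho_1$, that is, $s<\rho_2$. For fixed $r$, the function $c$ is strictly convex in $y$, with partial derivatives $\tau y_1+y_2-\ba$ and $y_1+\tau y_2-\ba$. The minimizers below are read from their signs.

Let $\kappa<\rho_2$, so that $s>\rho_1$. Then $r=(s,0)$ is not allowed, and all profiles with $y=r$ have the same value and $z\le0$. By Lemma \ref{le:min}, we may take $r=(0,s)$. Then $y_1$ is the point of $[0,\rho_1]$ closest to $(\ba-s)/\tau$, and $y_2$ is the point of $[s,\rho_2]$ closest to $(\ba-\rho_1)/\tau$. As $\ba$ grows, $y_1$ reaches $\rho_1$ before $y_2$ leaves $s$. So $z>0$ exactly when $y_1>s\rho_1/\rho_2$ and $y_2<\rho_2$, which is (\ref{eq:g1}).

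Let $\kappa\ge\rho_2$. By Lemma \ref{le:min}, we may take $r=(s,0)$. For $\ba\le(\tau+1)s$, we have $y_1=s$ and $z\le0$. For $(\tau+1)s\le\ba\le(\tau+1)\rho_1$, we have $y_1=y_2=\ba/(\tau+1)$, and $z$ is nondecreasing in $\ba$. Beyond this, $y_1=\rho_1$ and $y_2=\min\{(\ba-\rho_1)/\tau,\rho_2\}$, and $z$ is nonincreasing. At the junction, $z=1-\sigma-\rho_1/\rho_2$, which is positive exactly when $\kappa>\rho_2+\rho_1^2/\rho_2$. Solving $z>0$ on each side gives (\ref{eq:g2}).
\end{proof}

For $\kappa>\rho_1$, the minimum storage and minimum bandwidth points of the worst-case curve are at $\ba=s$ and $\ba=\gamma_2$. Neither lies in these open intervals, so the gain is confined to the interior of the curve.

For independent failures, the two theorems describe what happens to a file slightly larger than $Wn^2$. Outside (\ref{eq:g1}) and (\ref{eq:g2}), some data collector fails within $O(n)$ repairs. Inside, this takes $e^{\Theta(n)}$ repairs. The lower bound on this time is Theorem \ref{th:main}. For the upper bound, note that $k$ consecutive failures hit distinct slots in the worst pattern of racks with probability at least $(n_1/(en))^k$.

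The gain can be spent on the traffic between the racks. As a first example, let $\kappa=1$ and $\ba\le(\tau+1)\rho_1$, and write $g=(\rho_1/\rho_2+\rho_2/\rho_1)/2$. By (\ref{eq:psi}) and (\ref{eq:other}), $C=\min\Psi$. The stationary points of $c$ and $\Psi$ are feasible in this range, and they give
\[
W=\ba-\frac{\ba^2}{\tau+1},\qquad C=\ba-\frac{2\tau+g-1}{2\tau(\tau+g)}\,\ba^2 .
\]
In the original units, the file size is asymptotically $n\alpha-\theta\alpha^2/\beta_c$. Here $\theta=\tau/(\tau+1)$ in the worst case, and $\theta=(2\tau+g-1)/(2\tau+2g)$ for blind failures. If $\rho_1=1/10$, the value $\theta=10/11$ corresponds to $\tau=10$ in the first case and to $\tau=26$ in the second. So, for any $\alpha\le n_1\beta_c$, the same file is maintained with the same $\alpha$ and $\beta_c$, while $\beta_e$ is divided by $2.6$.

As a second example, let $\rho_1<\kappa<\rho_2$, where $C$ is also sharp for independent failures. Take $\ba=\tau\rho_1$ and let $\tau\to\infty$. In the notation of Lemma \ref{le:min}, $c=\tau c_0+y_1y_2-r_1r_2$, where $c_0=\rho_1(\kappa-a)+G$. The proof of that lemma shows that $c_0$ has the unique minimizer $y=(\rho_1,s)$, $r=(0,s)$. By compactness, the minimizers for $W$ and $C$ tend to it. Let $W_0=\tau\min c_0$, the value without traffic between the racks. Then
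\[
W-W_0\to\rho_1s,\qquad C-W_0\to\rho_1s+\frac{\rho_1(\rho_2-s)^2}{2\rho_2}.
\]
Thus a thin link between the racks adds $1+(\rho_2-s)^2/(2s\rho_2)$ times as much to the file size as the worst case predicts. This factor is $85/36$ for $\rho_1=1/10$ and $\kappa=4/5$, and it is unbounded as $\rho_1$ and $s$ tend to zero.

\section{Conclusions}\label{sec:con}

The asymptotic tradeoff of the two-rack model, with functional repair and all survivors helping, has been determined for the class of failure processes that ignore the racks. It is obtained by adding one explicit penalty to the worst-case mincut formula, and cyclic failures in a random order are the worst process in the class.

For equal racks, and more generally when $\kappa\le\rho_1$ or $\rho_2\le\kappa\le\rho_2+\rho_1^2/\rho_2$, independent failures reach the worst case, to first order, within a linear number of repairs. For the remaining values of $\kappa$, there is an explicit range of storage in which a larger file stays recoverable for exponentially many repairs.

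For independent failures, the value $C$ is sharp whenever $\kappa\le\sqrt2-1/2$. At higher rates, when every minimizer has $z>\sigma$, it is only proved to be a lower bound for that particular process. Systems with fewer helpers or more racks are not covered here.

\begin{thebibliography}{11}

\bibitem{Di} A. G. Dimakis, P. B. Godfrey, Y. Wu, M. J. Wainwright, and K. Ramchandran, ``Network coding for distributed storage systems,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, no. 9, pp. 4539--4551, 2010.

\bibitem{Ak} S. Akhlaghi, A. Kiani, and M. R. Ghanavati, ``Cost-bandwidth tradeoff in distributed storage systems,'' \emph{Computer Communications}, vol. 33, no. 17, pp. 2105--2115, 2010.

\bibitem{Ga} B. Gast\'on, J. Pujol, and M. Villanueva, ``A realistic distributed storage system that minimizes data storage and repair bandwidth,'' arXiv:1301.1549, 2013.

\bibitem{Ga2} B. Gast\'on, J. Pujol, and M. Villanueva, ``A realistic distributed storage system: the rack model,'' arXiv:1302.5657, 2013.

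\bibitem{Pe} J. Pernas, B. Gast\'on, C.~Yuen, and J. Pujol, ``Non-homogeneous two-rack model for distributed storage systems,'' arXiv:1307.8201, 2013.

\bibitem{Er} T. Ernvall, S. El Rouayheb, C. Hollanti, and H. V. Poor, ``Capacity and security of heterogeneous distributed storage systems,'' \emph{IEEE J. Sel. Areas Commun.}, vol. 31, no. 12, 2013.

\bibitem{So} J. Sohn, B. Choi, S. W. Yoon, and J. Moon, ``Capacity of clustered distributed storage,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, no. 1, pp. 81--107, 2019.

\bibitem{EB} O. Elishco and A. Barg, ``Capacity of dynamical storage systems,'' \emph{IEEE Trans. Inf. Theory}, vol. 67, no. 1, 2021.

\bibitem{Lu} M. Luby, ``Repair rate lower bounds for distributed storage,'' \emph{IEEE Trans. Inf. Theory}, vol. 67, no. 9, 2021.

\bibitem{Ho} T. Ho, M. M\'edard, R. Koetter, D. R. Karger, M. Effros, J. Shi, and B. Leong, ``A random linear network coding approach to multicast,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, no. 10, pp. 4413--4430, 2006.

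\bibitem{Hf} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol. 58, no. 301, pp. 13--30, 1963.

\end{thebibliography}

\end{document}
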